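\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\newcommand{\ii}{\mathrm{i}}

\title{Roughness vs.\ Smoothness: Identifiability of Non-Invertible\\ Real Analytic Decoders for Almost Every Source Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative model explains data as a function, the decoder, of hidden independent factors. Identifiability results in nonlinear Independent Component Analysis (nICA) usually require an invertible decoder, and hence no more factors than observed variables. We prove that invertibility is unnecessary. For almost every source distribution, the distribution of the output determines \emph{every} real analytic decoder with polynomially bounded derivatives, up to a permutation of its inputs. One scalar output suffices for any number of sources, and that number is identified too. Suitable distributions are obtained by an arbitrarily small random change, of any finite smoothness, to a Laplace density. The Laplace density itself fails. Recovery is H\"older stable, which gives polynomial sample complexity in fixed dimension. When the source distributions are unknown, two observed variables identify any number of bounded sources with kinks or spikes, under explicit nondegeneracy conditions. The proof shows that the fine structure of a typical density has more degrees of freedom than any pair of smooth decoders can match.
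\end{abstract}

\section{Introduction}

Nonlinear Independent Component Analysis (nICA) models an observation $x\in\R^m$ as
\begin{equation}\label{eq:model}
x=f(s)+\epsilon ,
\end{equation}
where $s\in\R^k$ has independent components (the sources), $f$ is an unknown decoder, and $\epsilon$ is noise. The model is identifiable if the distribution of $x$ determines $f$ up to trivial ambiguities. In general it is not \citep{hp99}.

\citet{mh26} recently obtained identifiability from a mismatch in regularity. If the sources have a known density with a kink, such as the Laplace density, then a real analytic diffeomorphism $f$ is identifiable. As is standard, their proof composes one decoder with the inverse of another. Yet the decoder of a variational autoencoder is not constrained to be invertible. No smooth inverse can exist when there are more sources than sensors, as in overcomplete sparse coding, or when each sensor has its own non-additive noise.

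In this paper we show that a mismatch in regularity can replace invertibility altogether.
\begin{enumerate}
\item For almost every source distribution, the map from real analytic decoders to output distributions is injective up to permutation (Theorem \ref{thm:main}). Apart from a growth condition met by standard networks, nothing is assumed about the rank, sparsity, dimensions or parametric form of the decoder. Thus the histogram of a single number $f(s_1,\dots,s_{100})$ determines the function $f$ of one hundred variables.
\item The inverse map is H\"older continuous (Theorem \ref{thm:stable}), so the decoder can be estimated at a polynomial rate (Corollary \ref{cor:rate}).
\item With two sensors, the source distributions need not be known. For bounded sources with kinks and decoders in general position, the number of sources, their distributions and the decoder are identified up to permutation and componentwise reparametrization. The same holds for spike-and-slab sources (Theorem \ref{thm:blind}).
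\end{enumerate}
The words ``almost every'' cannot be dropped. In Section \ref{sect:tight} we exhibit polynomials in six and in seven Laplace variables that have the same distribution.

\section{Related Work}

Most identifiability results for nICA use either auxiliary variables \citep{hst19,kkmh20} or a restriction on the Jacobian of the decoder, such as sparsity \citep{znz22,zz23} or conformality \citep{bbs22}. These works assume an injective decoder. For injective decoders and a fixed source distribution, the ambiguities are measure preserving maps of the latent space \citep{xb23}. Without injectivity there need be no map between the latent spaces of two models, and their dimensions may differ.

The most comparable work is that of \citet{mh26}, from which we take the idea of playing a non-analytic density against an analytic decoder. They list sample complexity as an open problem and note that their method excludes $k>m$. \citet{krra22} treat piecewise affine decoders with Gaussian mixture priors. They identify the prior under a weak form of injectivity, and the decoder under injectivity. \citet{balv24} use the fact that jumps of a density survive a diffeomorphism to identify quantized factors.

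For \emph{linear} decoders the case $k>m$ is classical. With non-Gaussian sources, a mixing matrix without parallel columns is identifiable up to permutation and scale (\citealp{klr73,ek04}; see \citealp{forre26} for a recent account). Theorem \ref{thm:blind} is a nonparametric nonlinear counterpart. The observation that sparse sources trace visible curves in the data appears in \citet{pgm12} and \citet{erjb16}. Those curves show the decoder only on the coordinate axes, and we need Theorem \ref{thm:main} to determine it elsewhere.

Our notion of ``almost every'' is modeled on prevalence \citep{hsy92}. Combining a random perturbation with a covering argument is familiar from embedding theorems for finite dimensional sets \citep{syc91,hk99}. Our set of decoders is infinite dimensional, so we need a much smaller failure probability for each pair. We obtain it with the decoupling inequality used by \citet{ctv06}.

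\section{Preliminaries}

We fix a finite list of distributions $\mu_1,\dots,\mu_N$ on $\R$. Each $\mu_c$ is carried by a domain $D_c$, which is $\R$ or a compact interval. A \emph{pattern} $\tau\in\{1,\dots,N\}^k$ assigns a distribution to each of $k\ge1$ sources. We write $\mu_\tau=\bigotimes_i\mu_{\tau(i)}$ and $D_\tau=\prod_iD_{\tau(i)}$. The case $N=1$ is that of iid sources.

If $\tau'$ is a pattern of length $k'$, a \emph{matching} is a bijection $\sigma:\{1,\dots,k'\}\to\{1,\dots,k\}$ with $\tau'=\tau\circ\sigma$. There are none if $k\ne k'$. We put $s_\sigma=(s_{\sigma(1)},\dots,s_{\sigma(k')})$.

\begin{definition}[Decoder]
Let $\cC^r_L$ be the set of $C^r$ maps $f$ between Euclidean spaces whose partial derivatives of orders $0,\dots,r$ are bounded in norm by $L(1+|s|)^L$. A map is \emph{tempered} if for each $r$ it belongs to some $\cC^r_L$. A \emph{decoder} on $D_\tau$ is a tempered map $f:\R^k\to\R^m$ that is real analytic on a neighborhood of $D_\tau$, and for which no column $\partial_if$ vanishes identically on $D_\tau$.
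\end{definition}

The last condition only says that unused inputs have been deleted. If $D_\tau$ is compact, temperedness is no restriction, since we may multiply by a cutoff.

\begin{definition}[Almost every source distribution]\label{def:ae}
Take base distributions $\mu^0_c$ on $D_c$ with $\int e^{a|t|}d\mu_c^0<\infty$ for some $a>0$. Take nondegenerate compact intervals $J_c\subseteq D_c$ and numbers $\varepsilon,\alpha>0$. Fix a smooth nonzero $\varphi\ge0$ supported in $[0,1]$, and let $\varphi_Q$ be its affine copy on an interval $Q$. Let $\mu_c$ be the normalization of
\begin{equation}\label{eq:perturb}
\bar\mu_c=\mu_c^0+\varepsilon u_c(t)\,dt,\qquad
u_c=\sum_{n\ge0}2^{-\alpha n}\sum_{Q}\xi_{c,Q}\,\varphi_Q .
\end{equation}
Here $Q$ runs over the $2^n$ equal subintervals of $J_c$, and all the $\xi_{c,Q}$ are independent and uniform on $[0,1]$. A property holds for \emph{almost every} list of source distributions if it has probability one for every choice of $\mu_c^0,J_c,\varepsilon,\alpha$.
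\end{definition}

For each integer $R<\alpha$, the function $u_c$ has a deterministic bound in $C^R$. So the perturbation can be as small, as localized, and as many times differentiable as we wish. We write $J_\tau=\prod_iJ_{\tau(i)}$.

Finally, $f_*\nu$ is the image of a measure $\nu$ under $f$. The distance $\dBL(\nu,\nu')$ is the supremum of $|\int\phi\,d(\nu-\nu')|$ over $1$-Lipschitz functions with $|\phi|\le1$.

\section{Main Result}

We first remove the noise by the usual argument \citep{kkmh20}. Suppose $\epsilon$ is independent of $s$ and has a fixed distribution whose characteristic function is nonzero on a dense set. Dividing characteristic functions on that set and using continuity, we see that the distribution of $x$ determines that of $f(s)$. From now on $\epsilon=0$.

\begin{theorem}\label{thm:main}
For almost every list of source distributions, the following holds for all $m\ge1$, all patterns $\tau,\tau'$ of any lengths $k,k'$, and all decoders $f$ on $D_\tau$ and $g$ on $D_{\tau'}$. If
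\[
f_*\mu_\tau=g_*\mu_{\tau'},
\]
then $k=k'$ and there is a matching $\sigma$ with $f(s)=g(s_\sigma)$ on $D_\tau$.

The same conclusion holds if $f_*(v\mu_\tau)=g_*(w\mu_{\tau'})$ for some positive tempered functions $v,w$.
\end{theorem}

The null set does not depend on the decoders, so $f$ and $g$ may be chosen with full knowledge of the source distributions. The second statement allows an unknown smooth dependence among the sources. We deduce the theorem from a quantitative one, which needs only finitely many derivatives.

\begin{theorem}\label{thm:stable}
Fix $m$, $L\ge1$ and patterns $\tau,\tau'$ of lengths $k\ge k'$. Put
\[
\theta=(k+2)(k\alpha+k+1)+1,
\]
and let $r>k\theta$ be an integer. Almost surely there is $C_*<\infty$ with the following property. Let $f,g,v,w\in\cC^r_L$, where $f,g$ take values in $\R^m$, $v,w$ are scalar, and $v\ge0$. Then at every $p\in J_\tau$ where
\begin{equation}\label{eq:active}
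v(p)\ge1/L\quad\text{and}\quad |\partial_if(p)|\ge1/L\ \ (i=1,\dots,k),
\end{equation}
we have
\begin{equation}\label{eq:holder}
\min\Big\{1,\ \min_\sigma|f(p)-g(p_\sigma)|\Big\}\le C_*\,\dBL\big(f_*(v\mu_\tau),\,g_*(w\mu_{\tau'})\big)^{1/\theta}.
\end{equation}
Here $\sigma$ runs over matchings, and an empty minimum is $+\infty$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Almost surely Theorem \ref{thm:stable} holds for all $m,\tau,\tau'$ and all integers $L$. By symmetry assume $k\ge k'$. A nonzero real analytic function vanishes only on a Lebesgue null set \citep{mityagin15}. Hence almost every $p\in J_\tau$ satisfies \eqref{eq:active} for all large $L$. At each such $p$, \eqref{eq:holder} provides a matching with $f(p)=g(p_\sigma)$. There are finitely many matchings, so one of them works on a set of positive measure. By analyticity it works on all of $D_\tau$.
\end{proof}

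\begin{proof}[Proof of Theorem \ref{thm:stable}]
The proof has four steps. For a fixed pair of decoders that differ at $p$, Step 1 finds $M$ points whose outputs stand apart from those of the grid they generate. Step 2 turns these points into $M$ polynomials in the random coefficients. Step 3 shows that the polynomials are simultaneously small with probability at most $e^{-cM}$. Step 4 covers all pairs of decoders by $e^{o(M)}$ pairs.

After affine changes of the inputs we may assume that every $J_c$ is $[0,1]$. This enlarges $L$ and replaces $\varepsilon$ by constants $\varepsilon_c>0$. The masses of the $\bar\mu_c$ lie between $1$ and a deterministic constant. Absorbing them into $v,w$ and enlarging $L$ again, it suffices to prove the theorem for the unnormalized measures. Put
\[
\Delta(f,g,v,w)=\dBL\big(f_*(v\bar\mu_\tau),\,g_*(w\bar\mu_{\tau'})\big).
\]
Let $\cB_M$ be the deterministic set of quadruples as in the theorem for which some $p\in[0,1]^k$ satisfies \eqref{eq:active} and $|f(p)-g(p_\sigma)|\ge1/M$ for all matchings $\sigma$. We will show that, almost surely,
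\begin{equation}\label{eq:goal}
\Delta>M^{-\theta}\ \text{ on all of }\cB_M,\quad\text{for all sufficiently large integers }M.
\end{equation}
Below, $c$ and $C$ denote positive deterministic constants that do not depend on $M$ or on the quadruple. In Steps 1--3 we fix a quadruple in $\cB_M$ and a corresponding point $p$.

\medskip\noindent\textbf{Step 1: separated points.}
Choose pairwise disjoint intervals $I_1,\dots,I_k\subset[0,1]$ of length $c/M$, with $I_i$ within a small multiple of $1/M$ from $p_i$. If the multiple is small enough, the bounds on the first two derivatives give, for all $s,s'\in B=\prod_iI_i$,
\begin{equation}\label{eq:box}
|f(s)-g(s'_\sigma)|\ge\frac1{2M},\qquad v(s)\ge\frac1{2L},\qquad e_i\cdot\partial_if(s)\ge\frac1{2L}.
\end{equation}
Here $\sigma$ is any matching and $e_i=\partial_if(p)/|\partial_if(p)|$.

Given points $z^1,\dots,z^M\in B$ and a multi-index $\mathbf b\in\{1,\dots,M\}^k$, let $z^{\mathbf b}=(z_1^{b_1},\dots,z_k^{b_k})$. Set $\delta=c_0M^{-k-2}$. We claim that for a small constant $c_0<1/4$ the points can be chosen so that
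\begin{enumerate}
\item[(i)] for each $i$, the numbers $z_i^1,\dots,z_i^M$ are more than $\delta$ from each other and from the ends of $I_i$;
\item[(ii)] $|f(z^a)-f(z^{\mathbf b}_\pi)|>3\delta$ for every $a$, every $\mathbf b\ne(a,\dots,a)$ and every permutation $\pi$.
\end{enumerate}
To see this, draw the points independently and uniformly from $B$. Condition (i) fails with probability at most $CM^3\delta$. For (ii), pick $i$ with $b_i\ne a$. The variable $z_i^a$ does not occur in $z^{\mathbf b}$. Given all the other variables, the last inequality of \eqref{eq:box} confines its bad values to a set of length at most $12L\delta$. This set has probability at most $CM\delta$. There are at most $k!\,M^{k+1}$ triples $(a,\mathbf b,\pi)$, so the total probability of failure is at most $CM^{k+2}\delta=Cc_0<1$. We fix one successful choice. It does not depend on the coefficients $\xi$.

\medskip\noindent\textbf{Step 2: test functions.}
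Choose $\eta=2^{-n}$ with $c\delta\le\eta\le\delta$, so small that $f$ varies by at most $\delta$ on each cube of side $\eta$ in $[0,1]^k$. Let $Q_{i,a}$ be a dyadic interval of length $\eta$ containing $z_i^a$. By (i), $Q_{i,a}\subset I_i$ and these $kM$ intervals are distinct. Let $\xi_{i,a}$ be the coefficient of $\varphi_{Q_{i,a}}$ in $u_{\tau(i)}$. Group these variables into blocks $\xi_i=(\xi_{i,1},\dots,\xi_{i,M})$, and condition on all the other coefficients.

Let $\phi_a:\R^m\to[0,1]$ be $\delta^{-1}$-Lipschitz, equal to $1$ within distance $\delta$ of $f(z^a)$, and equal to $0$ at distance $2\delta$ or more. Define
\[
T_a(\xi_1,\dots,\xi_k)=\int\phi_a(f)\,v\,d\bar\mu_\tau-\int\phi_a(g)\,w\,d\bar\mu_{\tau'} .
\]
Then $|T_a|\le\Delta/\delta$. Each $\bar\mu_c$ is affine in the coefficients, so $T_a$ is a polynomial of degree at most $k$. The only monomials that involve all $k$ blocks are therefore the products $\prod_i\xi_{i,b_i}$. Expanding the product measures, the coefficient of such a product is
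\[
\Big(\prod_i\varepsilon_{\tau(i)}\eta^\alpha\Big)\int\prod_i\varphi_{Q_{i,b_i}}(s_i)
\Big[\sum_{\pi:\,\tau\circ\pi=\tau}\phi_a(f(s_\pi))\,v(s_\pi)-\sum_\sigma\phi_a(g(s_\sigma))\,w(s_\sigma)\Big]ds .
\]
The sum over matchings $\sigma$ vanishes by \eqref{eq:box}, since $2\delta<1/(2M)$. If $\mathbf b\ne(a,\dots,a)$, the sum over $\pi$ vanishes by (ii) and the choice of $\eta$. If $\mathbf b=(a,\dots,a)$, all its terms are nonnegative and the term $\pi=\mathrm{id}$ is at least $1/(2L)$. Hence
\begin{equation}\label{eq:top}
T_a=\Lambda_a\prod_{i=1}^k\xi_{i,a}+(\text{monomials that omit some block}),\qquad \Lambda_a\ge c\,\delta^{k\alpha+k}.
\end{equation}

\medskip\noindent\textbf{Step 3: decoupling.}
Let $A$ be the set of values of $(\xi_1,\dots,\xi_k)$ for which $\Delta\le2M^{-\theta}$. Take two independent copies $\xi_i^0,\xi_i^1$ of each block, and write $\xi^\omega=(\xi_1^{\omega_1},\dots,\xi_k^{\omega_k})$ for $\omega\in\{0,1\}^k$. Applying the Cauchy--Schwarz inequality once for each block gives
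\begin{equation}\label{eq:cs}
\PP(A)^{2^k}\le\PP\big(\xi^\omega\in A\text{ for all }\omega\big).
\end{equation}
An alternating sum over $\omega$ removes every monomial that omits a block. So \eqref{eq:top} yields
\[
\sum_\omega(-1)^{\omega_1+\dots+\omega_k}\,T_a(\xi^\omega)=\Lambda_a\prod_i(\xi^0_{i,a}-\xi^1_{i,a}).
\]
On the event in the right side of \eqref{eq:cs}, it follows that
\[
\prod_i|\xi^0_{i,a}-\xi^1_{i,a}|\le CM^{-\theta}\delta^{-(k\alpha+k+1)}\le C/M\qquad(a=1,\dots,M).
\]
These $M$ conditions involve disjoint sets of independent variables. Each has probability at most $1/2$ once $M$ exceeds a constant. Removing the conditioning, we obtain for each quadruple in $\cB_M$
\begin{equation}\label{eq:small}
\PP\big(\Delta\le2M^{-\theta}\big)\le2^{-M/2^k}.
\end{equation}

\medskip\noindent\textbf{Step 4: covering.}
Let $H=C_1\log M$. If $C_1$ is large, the exponential moments show that the region $|s|_\infty>H$ contributes at most $M^{-\theta}/8$ to each of the two integrals in the definition of $\Delta$. This holds for every quadruple and every value of the coefficients.

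On the cubes $|s|_\infty\le H$, all four maps and their derivatives up to order $r$ are bounded by $(\log M)^C$. Consequently, for a suitable $C_2$, two quadruples within uniform distance $\kappa=M^{-\theta}(\log M)^{-C_2}$ on these cubes have values of $\Delta$ that differ by at most $M^{-\theta}$.

The unit ball of $C^r([0,1]^k)$ can be covered by $\exp(C\kappa^{-k/r})$ sets of uniform diameter $\kappa$ \citep{kt59}. After rescaling, this shows that $\cB_M$ contains a deterministic $\kappa$-net whose cardinality has logarithm at most
\[
(\log M)^CM^{k\theta/r}=o(M).
\]
If $\Delta\le M^{-\theta}$ somewhere on $\cB_M$, then $\Delta\le2M^{-\theta}$ at a point of the net. By \eqref{eq:small}, this has probability at most $2^{-M/2^k+o(M)}$. The Borel--Cantelli lemma gives \eqref{eq:goal}, say for all $M\ge M_1$.

To finish, suppose the left side of \eqref{eq:holder} equals $t>0$. Take $M=\max\{M_1,\lceil1/t\rceil\}\le2M_1/t$. The quadruple lies in $\cB_M$, so $\Delta>(t/2M_1)^\theta$.
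\end{proof}

\begin{corollary}\label{cor:rate}
Let $\tau$ have distinct entries, and let $\theta,r$ be as in Theorem \ref{thm:stable}. Let $\cF$ be the set of $f\in\cC_L^r$ with $|\partial_if|\ge1/L$ on $J_\tau$ for all $i$. Almost surely $\mu_\tau$ has the following property. There is an estimator $\hat f$, using $\mu_\tau$ and $n$ independent samples of $f(s)$, with
\[
\sup_{f\in\cF}\ \E\sup_{J_\tau}|\hat f-f|=O\big(n^{-1/((m+2)\theta)}\big).
\]
\end{corollary}
\begin{proof}
Let $P_n$ be the empirical distribution. Let $\hat f$ minimize $\dBL(\hat f_*\mu_\tau,P_n)$ up to $1/n$ over a countable subset of $\cF$ whose output distributions are dense among those of $\cF$. Then $\dBL(\hat f_*\mu_\tau,f_*\mu_\tau)\le2\dBL(P_n,f_*\mu_\tau)+1/n$. The distributions $f_*\mu_\tau$ have uniformly bounded third moments. By \citet[Theorem 1]{fg15}, their expected Wasserstein distance from $P_n$, which dominates $\dBL$, is uniformly $O(n^{-1/(m+2)})$. The identity is the only matching, and $\cF$ is bounded on $J_\tau$. Now apply \eqref{eq:holder} and Jensen's inequality.
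\end{proof}

For bounded sources we may take $J_c=D_c$, and the bound then holds on the whole domain.

\subsection{Unknown Source Distributions}

We now let a competing model choose its own source distributions and its own number of sources. Here a \emph{model} consists of distributions $\nu_1,\dots,\nu_k$ whose supports are nondegenerate compact intervals $X_i$, and a decoder $f$ on $X=\prod_iX_i$ with $m\ge2$ outputs.

\begin{definition}[Equivalence]
Models $(f,\nu)$ and $(\tilde f,\tilde\nu)$ are \emph{equivalent} if they have the same number of sources, and there are a permutation $\sigma$ and real analytic diffeomorphisms $h_j:X_{\sigma(j)}\to\tilde X_j$ such that
\[
\tilde\nu_j=(h_j)_*\nu_{\sigma(j)},\qquad f(s)=\tilde f\big(h_1(s_{\sigma(1)}),\dots,h_k(s_{\sigma(k)})\big)\ \text{ on }X.
\]
\end{definition}

We consider two classes of models. The first is nonlinear sparse coding.

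\begin{assumption}[Spikes]\label{asm:spike}
For each $i$, $0\in X_i$ and $\nu_i=a_i\delta_0+\rho_i(t)\,dt$, with $a_i>0$ and $\rho_i>0$ almost everywhere on $X_i$. The decoder is injective on the union of the coordinate axes in $X$, and $\partial_if\ne0$ on the $i$-th axis. No two columns of its Jacobian at $0$ are parallel.
\end{assumption}

For a linear decoder this asks only for nonzero, pairwise non-parallel columns.

The second class has continuous densities with kinks, such as the truncated Laplace density. Call the kinks of the $i$-th density and the ends of $X_i$ its \emph{breakpoints}. For $p\in X$, let $S(p)$ be the set of $i$ for which $p_i$ is not a breakpoint. A \emph{kink line} is a segment on which one coordinate ranges over its whole interval and every other coordinate is fixed at a kink.

Let $F=(f_1,f_2)$ be the first two sensors. A point $p$ is \emph{critical} if the columns $\partial_iF(p)$, $i\in S(p)$, do not span $\R^2$. A critical point is \emph{simple} if these columns span a line, with unit normal $n$, and
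\begin{enumerate}
\item[(a)] $n\cdot\partial_jF(p)\ne0$ for all $j\notin S(p)$;
\item[(b)] the Hessian of $n\cdot F$ in the variables $S(p)$ is nondegenerate on the kernel of the matrix $(\partial_iF(p))_{i\in S(p)}$.
\end{enumerate}

\begin{assumption}[Kinks]\label{asm:kink}
The number of sources is at most a fixed integer $K$. Each $\nu_i$ has a density $\rho_i$ that is continuous and positive on $X_i$. Its derivative jumps at a finite nonempty set of interior points, the kinks, and $\rho_i$ is $C^{2K}$ on each closed interval between consecutive breakpoints. The map $F$ is in \emph{general position}, meaning that:
\begin{enumerate}
\item[(G1)] with countably many exceptions, each value that $F$ takes at a critical point is taken at only one critical point, and that point is simple;
\item[(G2)] $F$ is an immersion on each kink line, and the image of an end of a kink line is not the image of any other point on a kink line.
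\end{enumerate}
\end{assumption}

General position is not a structural restriction. Given any real analytic $F$ and any breakpoints, $F+P$ is in general position for Lebesgue almost every polynomial map $P$ of degree at most three (Appendix \ref{app:generic}). The perturbation \eqref{eq:perturb} preserves Assumption \ref{asm:spike}, and it preserves Assumption \ref{asm:kink} when $\alpha>2K$.

\begin{theorem}\label{thm:blind}
For almost every list of source distributions, the following holds for every pattern $\tau$. Suppose that the models $(f,\mu_\tau)$ and $(\tilde f,\tilde\nu)$ both satisfy Assumption \ref{asm:spike}, or both satisfy Assumption \ref{asm:kink}. If their outputs have the same distribution, then they are equivalent.
\end{theorem}

The distributions $\tilde\nu_j$ are not required to be typical, and neither number of sources is tied to $m$.

\begin{proof}
The plan is to read the source distributions, up to analytic distortions, from curves along which the output distribution is singular. Theorem \ref{thm:main} then determines the decoder away from those curves. We treat spikes here and kinks in Appendix \ref{app:kink}. Write $\nu_i=\mu_{\tau(i)}$.

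Let $\gamma_i:X_i\to\R^m$ be the restriction of $f$ to the $i$-th axis, and let $\cW=\bigcup_i\gamma_i(X_i)$. Define $\tilde\gamma_j$ and $\tilde\cW$ likewise. Condition on the set of nonzero sources, and suppose it has at least two elements. On the corresponding coordinate subspace, some $2\times2$ minor of the Jacobian is nonzero at $0$, and hence almost everywhere. The two sensors in this minor then have a joint density, so $\cW\cup\tilde\cW$ has conditional probability zero. The restriction of the output distribution to $\cW\cup\tilde\cW$ is therefore
\begin{equation}\label{eq:star}
\Big(\prod_ia_i\Big)\Big(\delta_{f(0)}+\sum_i(\gamma_i)_*\big(a_i^{-1}\rho_i\,dt\big)\Big).
\end{equation}
The same formula holds for the second model. Comparing atoms and supports gives $f(0)=\tilde f(0)$, $\prod_ia_i=\prod_j\tilde a_j$ and $\cW=\tilde\cW$.

The components of $\cW\setminus\{f(0)\}$ are the images of the half-axes. Two of them come from the same axis exactly when they have the same tangent line at $f(0)$. So the models have equally many sources, and $\gamma_i(X_i)=\tilde\gamma_i(\tilde X_i)$ after relabeling. Both curves are real analytic embeddings, so $h_i=\tilde\gamma_i^{-1}\circ\gamma_i$ is a real analytic diffeomorphism fixing $0$. By \eqref{eq:star}, $\tilde\nu_i/\tilde a_i=(h_i)_*\nu_i/a_i$. Comparing total masses gives $\tilde\nu_i=(h_i)_*\nu_i$.

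Thus $g=\tilde f\circ(h_1,\dots,h_k)$ is a decoder on $X$ with $g_*\mu_\tau=f_*\mu_\tau$. By Theorem \ref{thm:main}, $f(s)=g(s_\sigma)$ for a matching $\sigma$, and the models are equivalent.
\end{proof}

\subsection{Model Architecture}

Tempered real analytic maps are closed under sums, products and composition. They include polynomials and the activations tanh, sigmoid, softplus, GELU and Swish. Theorem \ref{thm:main} therefore applies at once to all finite networks built from these, of any depth and width and with any weights. In particular, it covers networks with bottlenecks, rank deficient layers or noise injected into hidden layers, provided the noise variables are counted among the sources. What is identified is the function that the network computes.

\subsection{Assumption Tightness}\label{sect:tight}

A kink suffices for invertible decoders \citep{mh26}. It does not suffice for general decoders, even polynomial ones.

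\begin{proposition}\label{prop:laplace}
Let $s_1,s_2,\dots$ be iid with density $\frac12e^{-|t|}$, and put $P_{a,b}(s,t)=(st)^a(s^2-t^2)^b$. Then
\[
P_{2,2}(s_1,s_2)\,P_{2,4}(s_3,s_4)\,s_5\,s_6^6
\qquad\text{and}\qquad
P_{0,6}(s_1,s_2)\,s_3^2\,s_4^2\,s_5^3\,s_6^4\,s_7^4
\]
have the same distribution.
\end{proposition}
\begin{proof}
Let $\operatorname{Re}z\ge0$ and write $\Gamma_c=\Gamma(1+cz)=\E|s_1|^{cz}$. The pair $(|s_1|,|s_2|)$ has the distribution of $\frac12G\,(1+U,1-U)$, where $G$ is Gamma with shape $2$ and $U$ is independent and uniform on $[-1,1]$. The beta integral and the duplication formula give
\begin{align*}
\E|P_{a,b}|^z&=4^{-az}\,\Gamma\big(2+(2a+2b)z\big)\int_0^1u^{bz}(1-u^2)^{az}du\\
&=\frac{1+(2a+2b)z}{1+(2a+b)z}\cdot\frac{\Gamma_{2a+2b}\,\Gamma_a\,\Gamma_b\,\Gamma_{a+b/2}}{\Gamma_{b/2}\,\Gamma_{2a+b}} .
\end{align*}
Substituting, both variables have absolute moment of order $z$ equal to
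\[
\frac{1+12z}{1+6z}\,\Gamma_{12}\,\Gamma_2^2\,\Gamma_3\,\Gamma_4^2 .
\]
Taking $z$ imaginary shows that their absolute values have the same distribution. Both variables are symmetric, because they are odd in $s_5$.
\end{proof}

The decoder must also be smoother than the densities. Let $k\ge2$, let the base densities be smooth and positive on the intervals $J_c$, and put $R=\lceil\alpha\rceil$. The coordinatewise distribution function is a $C^R$ diffeomorphism on $J_\tau$ that carries $\mu_\tau$ to Lebesgue measure. Following \citet{hp99}, use it to conjugate a smooth volume preserving twist supported in a small ball. This gives a nontrivial $C^R$ map that preserves $\mu_\tau$, so Theorem \ref{thm:stable} is false for $r\le R$. For fixed $k\ge2$, the smoothness required of the decoder therefore grows linearly in $\alpha$.

\subsection{Limitations}

When $f$ is not injective, individual source values cannot in general be recovered from $x$. Our results identify the joint distribution of sources and observations, and hence the posterior of the sources.

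Theorem \ref{thm:main} concerns typical distributions and does not certify any particular closed-form density. In particular, it does not contain the theorem of \citet{mh26}. The exponent $1/\theta$ is small and we do not claim that it is optimal. Corollary \ref{cor:rate} assumes noiseless samples and known source distributions, and its estimator is not computationally efficient. Theorem \ref{thm:blind} is qualitative, needs bounded sources, and requires both models to satisfy the nondegeneracy condition. We report no experiments.

\section{Conclusion and Future Work}

For almost every source distribution, a real analytic decoder is determined by the distribution of its output, however much information it discards about each sample. Kinks and spikes then have a separate role: they make unknown source distributions visible to two sensors. Natural next questions are the optimal exponent in Theorem \ref{thm:stable}, explicit densities with the property in Theorem \ref{thm:main}, a version of Theorem \ref{thm:blind} for unbounded sources, and efficient algorithms.

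\appendix

\section{Proof of Theorem \ref{thm:blind} for Kinked Sources}\label{app:kink}

Let $\Sigma\subset\R^2$ be the image under $F$ of the critical points, and let $\cW\subseteq\Sigma$ be the image of the kink lines. The critical set is compact, because $S(p)\subseteq S(p')$ for all $p'$ near $p$. The \emph{face} of $p$ is obtained by fixing the coordinates outside $S(p)$ and letting each other coordinate vary between its neighboring breakpoints.

Extend each density by zero. Give a breakpoint the order $q=1$ if it is an end of the interval and $q=2$ if it is a kink. In both cases the jump $[\rho^{(q-1)}]$ is nonzero.

Fix $x_0\in\R^2$ and a real analytic function $\psi$ near $x_0$ with $\psi(x_0)=0$ and $\nabla\psi(x_0)\ne0$. For a smooth cutoff $\chi\ge0$, put
\[
I(\lambda)=\E\big[\chi(F(s))\,e^{\ii\lambda\psi(F(s))}\big].
\]
This quantity depends only on the output distribution.

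\begin{lemma}\label{lem:osc}
Under Assumption \ref{asm:kink}, the following hold as $\lambda\to+\infty$, for all $\chi$ supported in a small enough neighborhood of $x_0$.
\begin{enumerate}
\item If $x_0\notin\Sigma$, then $I(\lambda)=O(\lambda^{-2K})$.
\item Suppose that exactly one critical point $p$ has image $x_0$, and that $p$ is simple. Then $\Sigma$ is a real analytic arc near $x_0$. Let $\psi$ be the signed distance to it, let $S=S(p)$, and put
\[
\beta=\sum_{j\notin S}q_j+\frac{|S|-1}2,
\]
where $q_j$ is the order of $p_j$. Then $\lambda^\beta I(\lambda)$ converges, and the limit is nonzero if $\chi(x_0)>0$.
\item Suppose in addition that $p$ lies on a kink line in direction $i$. Let $\gamma:X_i\to\R^2$ be the restriction of $F$ to this line, and $n(t)$ its unit normal. Then $\beta=2(k-1)$ and the limit is
\begin{equation}\label{eq:amp}
b\int\chi(\gamma(t))\,\frac{\rho_i(t)}{A(t)}\,dt,\qquad A(t)=\prod_{j\ne i}\big(n(t)\cdot\partial_jF\big)^2 .
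\end{equation}
Here $\partial_jF$ is evaluated along the line, and $b=\prod_{j\ne i}(-[\rho_j'](p_j))\ne0$ depends only on the line.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Psi=\psi\circ F$. At a noncritical point $p'$ of the compact fiber $F^{-1}(x_0)\cap X$, there is $j\in S(p')$ with $\partial_j\Psi(p')\ne0$. The density $\rho_j$ is $C^{2K}$ near $p'_j$. Integrating by parts $2K$ times in $s_j$ shows that a neighborhood of $p'$ contributes $O(\lambda^{-2K})$. A partition of unity now proves part 1. It also reduces part 2 to an arbitrarily small neighborhood of $p$, since $\beta\le2(k-1)<2K$.

By (a), all critical points near $p$ lie on the face of $p$. Rotate the target so that its second axis is normal to the columns $\partial_iF(p)$, $i\in S$. Then $t=F_1$ is a coordinate on the face. By (b) and the Morse lemma with parameters, there are real analytic coordinates $(t,y)\in\R\times\R^{|S|-1}$ on the face in which
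\[
F=(t,\ c(t)+Q(y)),
\]
with $Q$ a nondegenerate quadratic form. The critical points are those with $y=0$. By compactness, every critical point with image near $x_0$ is near $p$. So $\Sigma$ is locally the graph of $c$. It follows that on the face $\Psi=e(t,y)Q(y)$, with $e$ real analytic and nonvanishing.

For $j\notin S$ we have $\partial_j\Psi\ne0$ near $p$, again by (a). Let $u$ be smooth and supported near $p$. Integrating by parts $2K$ times on each side of $p_j$ gives
\[
\int e^{\ii\lambda\Psi}u\,\rho_j\,ds_j=e^{\ii\lambda\Psi}\big|_{s_j=p_j}\sum_{l=q_j}^{2K}\lambda^{-l}u_l+O(\lambda^{-2K}),
\]
uniformly in the other variables. The $u_l$ are smooth functions of those variables, and
\[
u_{q_j}=[\rho_j^{(q_j-1)}](p_j)\,\big((\ii/\partial_j\Psi)^{q_j}u\big)\big|_{s_j=p_j}.
\]
Do this for every $j\notin S$. Up to $O(\lambda^{-2K})$, the result is a finite sum of integrals over the face, multiplied by powers $\lambda^{-l}$ with $l\ge\sum_{j\notin S}q_j$. The amplitude of the leading term is
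\[
\chi(F)\prod_{i\in S}\rho_i(s_i)\prod_{j\notin S}[\rho_j^{(q_j-1)}](p_j)\,(\ii/\partial_j\Psi)^{q_j}.
\]
This is $\chi(F)$ times a nonvanishing function of constant argument.

If $|S|=1$, then $\Psi=0$ on the face. This proves part 2 in that case, and also part 3. If $|S|>1$, apply stationary phase in $y$, uniformly in $t$ \citep[Theorem 7.7.5]{hormander}. For $C^{2K}$ amplitudes, it expresses each integral as $\lambda^{-(|S|-1)/2}$ times a constant plus $o(1)$. The constant is the integral of the amplitude over $y=0$ against a nonvanishing factor of constant argument. For the leading term it is therefore nonzero when $\chi(x_0)>0$.
\end{proof}

Now take two models as in Theorem \ref{thm:blind}, with $k$ and $\tilde k$ sources. Call $x_0$ \emph{regular} if it is not an exception in (G1) for either model and is not an isolated point of $\Sigma\cap\tilde\Sigma$. All but countably many points are regular. By (G2), points with regular image are dense in every kink line. At a regular point of $\Sigma\cap\tilde\Sigma$, the two analytic arcs meet in a non-isolated point, so they coincide nearby.

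\medskip\noindent\textbf{Step 1: the kink curves are identified.}
In Lemma \ref{lem:osc} we have $\beta\le2(k-|S|)+(|S|-1)/2\le2(k-1)$. Equality holds throughout exactly when $p$ lies on a kink line.

Suppose that $k\ge\tilde k$; this step treats the two models symmetrically. At a regular $x_0\in\cW$, the integral $I(\lambda)$ has exact order $\lambda^{-2(k-1)}$. Part 1 of the lemma, applied to the second model, gives $x_0\in\tilde\Sigma$. Part 2 then gives $2(k-1)=\tilde\beta\le2(\tilde k-1)$. Hence $k=\tilde k$ and $x_0\in\tilde\cW$. Taking closures and exchanging the models, we get $\cW=\tilde\cW$.

\medskip\noindent\textbf{Step 2: whole curves match.}
Fix a source $j$ of the second model, and let $\tilde\gamma:\tilde X_j\to\R^2$ be the restriction of $\tilde F$ to a kink line in direction $j$. Near a regular value, its image coincides with that of a kink curve $\gamma:X_i\to\R^2$ of the first model, for some $i=i(j)$. So $\gamma=\tilde\gamma\circ h$ on an open interval, with $h$ real analytic and $h'\ne0$.

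Extend $h$ to a maximal open interval in the interior of $X_i$ on which this identity holds and $h$ takes values in the interior of $\tilde X_j$. Let $t_0$ be an end of that interval. Since $h$ is monotone, it has a limit $t_1$ at $t_0$. Choose a linear functional $\ell$ with $(\ell\circ\tilde\gamma)'(t_1)\ne0$. The formula $h=(\ell\circ\tilde\gamma)^{-1}\circ\ell\circ\gamma$ continues $h$ analytically across $t_0$. The identity $\gamma=\tilde\gamma\circ h$ persists, and so $h'(t_0)\neq0$. By maximality, $t_0$ is an end of $X_i$ or $t_1$ is an end of $\tilde X_j$.

Suppose only one of them is an end. By (G2) for that model, $\cW=\tilde\cW$ is locally an arc that terminates at $\gamma(t_0)$. But the other model supplies a regular arc in $\cW$ that passes through this point, a contradiction. So both are ends, and $h=h_j$ is a real analytic diffeomorphism of $X_i$ onto $\tilde X_j$.

\medskip\noindent\textbf{Step 3: the densities agree up to an analytic factor.}
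The function $w_j=(\tilde\rho_j\circ h_j)\,|h_j'|/\rho_i$ is continuous and positive on $X_i$. Compare \eqref{eq:amp} for the two models at regular points, and let $\chi$ vary. This gives
\[
\tilde b\,A\,w_j=b\,(\tilde A\circ h_j)
\]
on a dense subset of $X_i$, and hence everywhere. The functions $A$ and $\tilde A\circ h_j$ are real analytic near $X_i$ by (G2), and $A$ is nonzero at points with regular image. So $w_j$ is a bounded quotient of real analytic functions of one variable. It therefore extends real analytically to a neighborhood of $X_i$. We have shown that
\[
\tilde\nu_j=(h_j)_*\big(w_j\,\mu_{\tau(i(j))}\big).
\]

\medskip\noindent\textbf{Step 4: the decoders agree.}
Put $\tau'(j)=\tau(i(j))$, $g=\tilde f\circ(h_1,\dots,h_k)$ and $w(s)=\prod_jw_j(s_j)$. The box $D_{\tau'}$ is compact, so $g$ extends to a decoder and $w$ to a positive tempered function. Equality of the output distributions now reads $f_*\mu_\tau=g_*(w\mu_{\tau'})$. Theorem \ref{thm:main} gives a matching $\sigma$ with $f(s)=g(s_\sigma)$.

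After this change of variables, the second model has the same decoder and the same breakpoints as the first. Its density for source $\sigma(j)$ is $w_j\rho_{\sigma(j)}$. Apply \eqref{eq:amp} once more, on a kink line in direction $\sigma(j)$. The two models now share $\gamma$ and $A$, so $w_j$ is constant. Both densities integrate to one, so $w_j=1$ and the models are equivalent. \qed

\section{General Position Is Generic}\label{app:generic}

\begin{proposition}
Fix the breakpoints, and let $F$ be real analytic near $X$. For Lebesgue almost every polynomial map $P:\R^k\to\R^2$ of degree at most three, $F+P$ satisfies (G1) and (G2).
\end{proposition}
\begin{proof}
Such polynomials realize every $2$-jet at one point and every pair of $1$-jets at two distinct points. So the corresponding jet evaluation maps are submersions in $P$. Consider a semialgebraic condition of codimension $c$ on these jets, with the point or pair of points ranging over a manifold of dimension $d$. Stratify the condition and apply the parametric transversality theorem \citep[Chapter 3]{hirsch}. For almost every $P$, the solution set is countable if $c\ge d$ and empty if $c>d$.

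On a face of dimension $d\ge1$, the $2\times d$ Jacobian has rank zero in codimension $2d$ and rank one in codimension $d-1$. Failure of (a) or (b) imposes one further nontrivial equation. There are finitely many faces, including those of dimension zero. So only countably many critical points fail to be simple.

For two distinct points on faces of dimensions $d,d'\ge1$, being critical with a common image has codimension $(d-1)+(d'-1)+2=d+d'$. There are thus countably many such pairs, which proves (G1).

Each failure of (G2) is a condition of codimension two on a point of a segment. So for almost every $P$ there is none.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Barin-Pacela et~al.(2024)]{balv24}
V.~Barin-Pacela, K.~Ahuja, S.~Lacoste-Julien and P.~Vincent. On the identifiability of quantized factors. \emph{CLeaR}, 2024. arXiv:2306.16334.

\bibitem[Buchholz et~al.(2022)]{bbs22}
S.~Buchholz, M.~Besserve and B.~Sch\"olkopf. Function classes for identifiable nonlinear independent component analysis. \emph{NeurIPS}, 2022.

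\bibitem[Costello et~al.(2006)]{ctv06}
K.~Costello, T.~Tao and V.~Vu. Random symmetric matrices are almost surely nonsingular. \emph{Duke Math. J.} 135, 2006.

\bibitem[Ehsandoust et~al.(2016)]{erjb16}
B.~Ehsandoust, B.~Rivet, C.~Jutten and M.~Babaie-Zadeh. Nonlinear blind source separation for sparse sources. \emph{EUSIPCO}, 2016.

\bibitem[Eriksson and Koivunen(2004)]{ek04}
J.~Eriksson and V.~Koivunen. Identifiability, separability, and uniqueness of linear ICA models. \emph{IEEE Signal Process. Lett.} 11, 2004.

\bibitem[Forr\'e(2026)]{forre26}
P.~Forr\'e. Foundations of independent component analysis. arXiv:2608.13229, 2026.

\bibitem[Fournier and Guillin(2015)]{fg15}
N.~Fournier and A.~Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162, 2015.

\bibitem[Hirsch(1976)]{hirsch}
M.~W. Hirsch. \emph{Differential Topology}. Springer, 1976.

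\bibitem[H\"ormander(1990)]{hormander}
L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer, 1990.

\bibitem[Hunt and Kaloshin(1999)]{hk99}
B.~Hunt and V.~Kaloshin. Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. \emph{Nonlinearity} 12, 1999.

\bibitem[Hunt et~al.(1992)]{hsy92}
B.~Hunt, T.~Sauer and J.~Yorke. Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bull. Amer. Math. Soc.} 27, 1992.

\bibitem[Hyv\"arinen and Pajunen(1999)]{hp99}
A.~Hyv\"arinen and P.~Pajunen. Nonlinear independent component analysis: existence and uniqueness results. \emph{Neural Networks} 12, 1999.

\bibitem[Hyv\"arinen et~al.(2019)]{hst19}
A.~Hyv\"arinen, H.~Sasaki and R.~Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. \emph{AISTATS}, 2019.

\bibitem[Kagan et~al.(1973)]{klr73}
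A.~M. Kagan, Yu.~V. Linnik and C.~R. Rao. \emph{Characterization Problems in Mathematical Statistics}. Wiley, 1973.

\bibitem[Khemakhem et~al.(2020)]{kkmh20}
I.~Khemakhem, D.~Kingma, R.~Monti and A.~Hyv\"arinen. Variational autoencoders and nonlinear ICA: a unifying framework. \emph{AISTATS}, 2020.

\bibitem[Kivva et~al.(2022)]{krra22}
B.~Kivva, G.~Rajendran, P.~Ravikumar and B.~Aragam. Identifiability of deep generative models without auxiliary information. \emph{NeurIPS}, 2022.

\bibitem[Kolmogorov and Tikhomirov(1959)]{kt59}
A.~N. Kolmogorov and V.~M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14, 1959.

\bibitem[Manring and Huang(2026)]{mh26}
I.~Manring and K.~Huang. Kinks vs.\ smoothness: identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926, 2026.

\bibitem[Mityagin(2015)]{mityagin15}
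B.~Mityagin. The zero set of a real analytic function. arXiv:1512.07276, 2015.

\bibitem[Puigt et~al.(2012)]{pgm12}
M.~Puigt, A.~Griffin and A.~Mouchtaris. Post-nonlinear sparse component analysis using single-source zones and functional data clustering. arXiv:1204.1085, 2012.

\bibitem[Sauer et~al.(1991)]{syc91}
T.~Sauer, J.~Yorke and M.~Casdagli. Embedology. \emph{J. Stat. Phys.} 65, 1991.

\bibitem[Xi and Bloem-Reddy(2023)]{xb23}
Q.~Xi and B.~Bloem-Reddy. Indeterminacy in generative models: characterization and strong identifiability. \emph{AISTATS}, 2023. arXiv:2206.00801.

\bibitem[Zheng et~al.(2022)]{znz22}
Y.~Zheng, I.~Ng and K.~Zhang. On the identifiability of nonlinear ICA: sparsity and beyond. \emph{NeurIPS}, 2022. arXiv:2206.07751.

\bibitem[Zheng and Zhang(2023)]{zz23}
Y.~Zheng and K.~Zhang. Generalizing nonlinear ICA beyond structural sparsity. \emph{NeurIPS}, 2023. arXiv:2311.00866.

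\end{thebibliography}

\end{document}
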